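# Randomized Approximation of Split Vertex Deletion: Factor 2 in Linear Time and Factor $2-\Omega(1/\sqrt{\log n})$ in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Split Vertex Deletion (SVD) asks for a lightest set of vertices whose removal from a vertex-weighted graph, with $n$ vertices and $m$ edges, leaves a graph that can be partitioned into a clique and an independent set. Lokshtanov, Misra, Panolan, Philip and Saurabh gave a randomized $(2+\varepsilon)$-approximation, and Drescher, Fiorini and Huynh gave a deterministic one. Both run in polynomial time with an exponent that depends on $\varepsilon$.

We reduce SVD to Weighted Vertex Cover with no loss in the approximation factor, provided that the factor is bounded away from 1. The randomized form of the reduction selects a constant number of Vertex Cover instances in $\mathcal O(n+m)$ time and succeeds with probability at least $1/2$. The deterministic form takes polynomial time. For weighted SVD this yields a randomized 2-approximation in $\mathcal O(n+m)$ time (with unit-cost arithmetic on weights), a randomized polynomial-time $(2-\Omega(1/\sqrt{\log n}))$-approximation, and a deterministic polynomial-time $(2-\Omega(\log\log n/\log n))$-approximation.

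**Keywords and phrases** Approximation Algorithms, Linear-Time Algorithms, Split Vertex Deletion, Vertex Cover

## 1 Introduction

When a graph class is defined by forbidden induced subgraphs on at most $d$ vertices, vertex deletion to that class is a special case of $d$-Hitting Set, and so it has a $d$-approximation. The sets to be hit come from a graph, and this often allows a better factor. Cluster Vertex Deletion has a 2-approximation, due to Aprile et al. [1]. So does Feedback Vertex Set in tournaments, where Lokshtanov et al. [16] gave a randomized algorithm and Modak and Saurabh [18] recently gave a deterministic one.

Both problems are at least as hard to approximate as Vertex Cover. No constant factor below 2 is possible for Vertex Cover under the Unique Games Conjecture [15], and a recent preprint [19] announces that achieving one is NP-hard. Factors that approach 2 from below are possible. Bar-Yehuda and Even [3] obtained $2-\Omega(\log\log n/\log n)$, and Karakostas [13] obtained $2-\Omega(1/\sqrt{\log n})$. Moreover, factor 2 can be reached in linear time [2].

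This paper concerns deletion to *split graphs*, the graphs whose vertices can be partitioned into a clique and an independent set.

> **Split Vertex Deletion (SVD)**
> **Input:** A graph $G$ with $n$ vertices and $m$ edges, and weights $w:V(G)\to\mathbb N$.
> **Output:** A set $S\subseteq V(G)$ of least weight such that $G-S$ is split.

The forbidden induced subgraphs are $2K_2$, $C_4$ and $C_5$ [9], which gives factor 5. If we knew a partition $(A,B)$ of $V(G)$ with the surviving clique inside $A$ and the surviving independent set inside $B$, it would suffice to solve Vertex Cover on $\overline{G[A]}$ and on $G[B]$. Cygan and Pilipczuk [6] construct $n^{\mathcal O(\log n)}$ partitions, one of which has this property. Göös [10] showed that polynomially many do not suffice in general.

Lokshtanov et al. [17] avoided this obstacle by searching for a partition that is nearly correct. They obtained a randomized $(2+\varepsilon)$-approximation in time $n^{g(\varepsilon)}$, where $g(\varepsilon)\to\infty$ as $\varepsilon\to0$, and asked for factor 2 in polynomial time. Drescher, Fiorini and Huynh [7] then gave a simpler, deterministic $(2+\varepsilon)$-approximation. These are the best published polynomial-time factors that we know of.

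We consider a broader question: is SVD any harder to approximate than Vertex Cover, either in the factor or in the running time? Our main result transfers Vertex Cover algorithms to SVD.

▶ **Theorem 1.** *Let $0<\varepsilon\le1$ and $\rho\ge1+\varepsilon$, where $\rho$ may depend on $n$. Let $\mathcal A$ be an algorithm that returns a $\rho$-approximate vertex cover of every weighted graph on at most $n$ vertices. Then a $\rho$-approximate solution to an $n$-vertex instance of SVD can be found*

1. *with probability at least $1/2$, using $f(\varepsilon)$ calls to $\mathcal A$ and $\mathcal O(f(\varepsilon)(n+m))$ further time, where $f(\varepsilon)=2^{\mathcal O(\varepsilon^{-2}\log(2/\varepsilon))}$;*
2. *deterministically, using $n^{\mathcal O(1/\varepsilon^2)}$ calls and time.*

*Each call is specified by two disjoint sets $A,B\subseteq V(G)$, and its input is the disjoint union of $\overline{G[A]}$ and $G[B]$. Writing this graph out, if $\mathcal A$ requires it, takes $\mathcal O(n^2)$ more time per call.*

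Running times count arithmetic operations on weights at unit cost. A reduction in the other direction needs just two extra vertices (Observation 19). Thus, for factors bounded away from 1, the two weighted problems have the same polynomial-time approximability, up to replacing $n$ by $n+2$. The known Vertex Cover algorithms give the following.

▶ **Theorem 2.** *Weighted SVD admits*

1. *a randomized 2-approximation in $\mathcal O(n+m)$ time;*
2. *a randomized $(2-\Omega(1/\sqrt{\log n}))$-approximation in polynomial time;*
3. *a deterministic $(2-\Omega(\log\log n/\log n))$-approximation in polynomial time.*

*The randomized algorithms always return a feasible solution, and attain the stated factor with probability at least $1/2$.*

These results are asymptotic. The constant factors in the running times of parts 1 and 2, and the exponent in part 3, are far too large for practical use.

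**Overview of Theorem 1.** We pay for the errors of an imperfect partition with a saving made elsewhere. If we delete a set $Z$ that lies almost entirely inside an optimum solution, we spend $w(Z)$ where a $\rho$-approximation may spend nearly $\rho\,w(Z)$. We need this saving to be at least as large as the loss caused by the partition.

One quantity controls both. A *conflict* of a partition $(A,B)$ is a non-edge inside $A$ or an edge inside $B$. Let $t$ be the weighted $h$-index of the graph of conflicts. Committing to $(A,B)$ raises the optimum by at most $3t$ (Lemma 10). On the other hand, with constant probability we can make progress on the scale of $t$ (Lemma 15). Either we delete a set of weight at least $t$ that lies almost entirely in the optimum, or we move a set across the partition and thereby correct vertices that were on the wrong side.

To bound the number of corrections, we compute a starting partition from the weights and degrees. Apart from two vertices, the weight it puts on the wrong side is at most 17 times the $h$-index of *any* partition (Lemma 13). A constant number of steps therefore produces a sufficient saving.

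Several ingredients come from earlier work. Sampling a vertex in proportion to its weight and reassigning its neighbours or non-neighbours is the basic step of [17]. Guessing or sampling neighbourhoods to find a large part of an optimum is a technique for Vertex Cover in dense graphs [14, 12, 5]. Modak and Saurabh [18] likewise offset the cost of imperfect cuts by deleting a set that is nearly contained in the optimum. Our starting partition builds on the degree test of Hammer and Simeone [11], and the unweighted $h$-index of a graph was studied by Eppstein and Spiro [8].

**Organization of the rest of the paper.** Section 2 introduces cuts and their $h$-index. Section 3 contains the algorithm. Subsection 3.1 constructs the starting cut, Subsection 3.2 proves Theorem 1, and Subsection 3.3 derives Theorem 2. Section 4 lists open questions.

## 2 Preliminaries

We write $V=V(G)$, $N(v)$ for the open neighbourhood of $v$ in $G$, and $w(X)=\sum_{v\in X}w(v)$. The complement of a graph $F$ is $\overline F$, and $\mathrm{vc}(F)$ is the least weight of a vertex cover of $F$. A *split partition* is a partition into a clique and an independent set, either of which may be empty. Vertices of weight zero can be deleted for free, so we assume that all weights are positive integers.

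Graphs are given by adjacency lists. We assume that a uniformly random integer from a given range can be drawn in constant time. Random machine words would do as well: they produce each value with at least half the ideal probability, and we use only lower bounds on probabilities. The polynomial-time statements also hold in the bit model, with weights written in binary.

▶ **Definition 3.** A *cut* of a set $U\subseteq V$ is an ordered partition $\pi=(A,B)$ of $U$. Its *conflict graph* $F_\pi$ is the disjoint union of $\overline{G[A]}$ and $G[B]$. For $v\in U$, let $N_\pi(v)$ be the neighbourhood of $v$ in $F_\pi$, and let $c_\pi(v)=w(N_\pi(v))$. For $X\subseteq V$, let $\pi-X=(A\setminus X,B\setminus X)$. To *flip* a set $X\subseteq U$ is to move each of its vertices to the other side of the cut.

▷ **Observation 4.** If $\pi$ is a cut of $V\setminus Z$ and $X$ is a vertex cover of $F_\pi$, then $\pi-X$ is a split partition of $G-(Z\cup X)$.

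▶ **Definition 5.** For a function $g:U\to\mathbb N$, let $h(g)$ be the largest integer $t\ge0$ such that $w(\{v:g(v)\ge t\})\ge t$. The *$h$-index* of a cut $\pi$ is $h(\pi)=h(c_\pi)$.

▷ **Observation 6.**

1. For an integer $t\ge0$, we have $h(g)\le t$ if and only if $w(\{v:g(v)>t\})\le t$.
2. For every cut $\pi$ and every $X\subseteq V$, we have $h(\pi-X)\le h(\pi)\le h(\pi-X)+w(X)$.

*Proof.* The condition in Definition 5 is preserved when $t$ decreases. So $h(g)\le t$ exactly when it fails for $t+1$, which gives part 1.

On the vertices of $\pi-X$ we have $c_{\pi-X}\le c_\pi\le c_{\pi-X}+w(X)$. The first inequality of part 2 follows. For the second, let $t=h(\pi-X)$. A vertex $v$ with $c_\pi(v)>t+w(X)$ either lies in $X$ or has $c_{\pi-X}(v)>t$. Such vertices weigh at most $w(X)+t$ in total, and part 1 applies. ◀

Medians and weighted medians can be found in linear time by means of the selection algorithm of Blum et al. [4].

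▶ **Lemma 7.** *Given $g:U\to\mathbb N$, we can compute $h(g)$ in $\mathcal O(n)$ time. Given a cut $\pi$, we can compute $c_\pi$, $h(\pi)$ and any one set $N_\pi(v)$ in $\mathcal O(n+m)$ time.*

*Proof.* For nonempty $U$, the number $h(g)$ is the maximum of $\min\{x,\,w(\{g\ge x\})\}$ over the values $x$ of $g$. Evaluate this expression at the median value $x$ of the remaining vertices. If $w(\{g\ge x\})\ge x$, no smaller value does better, and we discard the vertices with $g\le x$. Otherwise no larger value does better, and we discard the vertices with $g\ge x$, keeping a running total of their weight. Each round halves the number of remaining vertices, so the time is linear.

For $v\in B$ we have $c_\pi(v)=w(N(v)\cap B)$, and for $v\in A$ we have $c_\pi(v)=w(A)-w(v)-w(N(v)\cap A)$. The second statement follows. ◀

We use three known algorithms.

▶ **Theorem 8.** *Vertex Cover on $n$-vertex graphs has*

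1. *a deterministic linear-time 2-approximation for weighted graphs [2];*
2. *a deterministic polynomial-time $(2-\Omega(\log\log n/\log n))$-approximation for weighted graphs [3];*
3. *a randomized polynomial-time $(2-\Omega(1/\sqrt{\log n}))$-approximation for unweighted graphs, with success probability at least $1/2$ [13].*

## 3 The Algorithm

For the analysis, fix an optimum solution $OPT$ and a split partition $(C^\star,I^\star)$ of $G-OPT$, where $C^\star$ is the clique.

▶ **Definition 9.** Let $\pi=(A,B)$ be a cut of $V\setminus Z$. The vertices of $(C^\star\cap A)\cup(I^\star\cap B)$ are *well placed*, and those of $(C^\star\cap B)\cup(I^\star\cap A)$ are *misplaced*. The pair $(Z,\pi)$ is *$\varepsilon$-safe* if
$$\frac{w(Z)}{1+\varepsilon}+\mathrm{vc}(F_\pi)\le w(OPT).$$

Each vertex of the cut is well placed, is misplaced, or belongs to $OPT$. No two well-placed vertices are adjacent in $F_\pi$. Our goal is to find an $\varepsilon$-safe pair, and we first bound the cost of committing to a cut.

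▶ **Lemma 10.** *Every cut $\pi=(A,B)$ of $V\setminus Z$ satisfies $\mathrm{vc}(F_\pi)\le w(OPT\setminus Z)+3h(\pi)$.*

*Proof.* Let $t=h(\pi)$ and $H=\{v:c_\pi(v)>t\}$, so that $w(H)\le t$. If $(C^\star\cap B)\setminus H$ is nonempty, choose a vertex $v$ in it and put $X_B=N_\pi(v)$. Otherwise put $X_B=\emptyset$. Define $X_A$ in the same way from $(I^\star\cap A)\setminus H$. Both sets weigh at most $t$. We show that $(OPT\setminus Z)\cup H\cup X_A\cup X_B$ covers $F_\pi$.

Consider an edge of $G[B]$ with no end in $OPT\cup H$. Since $I^\star$ is independent, one end $x$ lies in $(C^\star\cap B)\setminus H$. In particular, $v$ exists. If $x\ne v$, then $x\in X_B$ because $C^\star$ is a clique. If $x=v$, then the other end lies in $X_B$. The argument for an edge of $\overline{G[A]}$ is the same, with $C^\star$ and $I^\star$ exchanged. ◀

### 3.1 The Starting Cut

We treat heavy and light vertices separately. Write $V_{>\tau}=\{v:w(v)>\tau\}$, and define $V_{\ge\tau}$ and $V_{\le\tau}$ likewise.

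▶ **Lemma 11.** *In $\mathcal O(n+m)$ time we can compute either a split partition of $G$, or an integer $\tau\ge1$ such that $G[V_{\ge\tau}]$ is not split, together with a split partition of $G[V_{>\tau}]$.*

*Proof.* We first recall the test of Hammer and Simeone [11]. Consider a graph with $M$ edges and degrees $d_1\ge d_2\ge\cdots$. The conflict graph of a cut $(A,B)$ of its vertex set has exactly $M+\binom{|A|}2-\sum_{v\in A}\deg(v)$ edges. The terms $d_i-i+1$ decrease with $i$, so the minimum over all cuts is
$$M-\sum_i\max\{0,\,d_i-i+1\}.\tag{1}$$
It is attained by putting the vertices with positive terms into $A$. The graph is split exactly when (1) is zero. With bucket sort, this tests for a split partition and finds one in linear time. We may therefore assume that $G$ is not split.

For a changing set $X$, we maintain the number of edges of $G[X]$ and a sorted doubly linked list of its distinct degrees, with multiplicities. Each vertex points to its entry. Changing a degree by one takes constant time, so inserting or removing a vertex $v$, one edge at a time, takes $\mathcal O(1+\deg_G(v))$ time. The distinct degrees sum to at most $2m$, so the list has $\mathcal O(1+\sqrt m)$ entries. Each entry contributes an arithmetic progression to (1). Hence we can test whether $G[X]$ is split in $\mathcal O(1+\sqrt m)$ time.

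We now search for $\tau$. We maintain disjoint sets $X,R$ with the following properties:

- $V_{>\tau}=X\cup R$, and every vertex of $X$ is heavier than every vertex of $R$;
- $G[X]$ is split and $G[V_{\ge\tau}]$ is not.

Initially $\tau$ is the least weight and $X=\emptyset$. Define the *volume* of a set as the sum of $1+\deg_G(v)$ over its vertices. While $R\neq\emptyset$, find a weight $x$ occurring in $R$ such that $R\cap V_{>x}$ and $R\setminus V_{\ge x}$ each have at most half the volume of $R$. Insert $R\cap V_{\ge x}$ into $X$, which makes $X=V_{\ge x}$, and test $G[X]$. If it is split, replace $R$ by $R\setminus V_{\ge x}$. Otherwise undo the insertions, set $\tau=x$, and replace $R$ by $R\cap V_{>x}$.

Both outcomes preserve the properties. The volume of $R$ halves in every round, so selections and updates take $\mathcal O(n+m)$ time in total. The tests take $\mathcal O((1+\sqrt m)\log(n+m))=\mathcal O(n+m)$ time. At the end $X=V_{>\tau}$, and we compute a split partition of $G[X]$. ◀

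▶ **Definition 12.** Suppose that $G$ is not split. Let $\tau$ and the split partition $(A_0,B_0)$ of $G[V_{>\tau}]$ be given by Lemma 11, with $A_0$ the clique. Put $L=V_{\le\tau}$, let $d(v)=w(N(v)\cap L)$ for $v\in L$, and let $k=h(d)$. Form $A_L$ by starting from $\{v\in L:d(v)>k\}$ and adding vertices with $d(v)=k$, one at a time, for as long as the weight is less than $k$. Put $B_L=L\setminus A_L$. The *starting cut* is $(A_0\cup A_L,\,B_0\cup B_L)$.

We have $w(\{d>k\})\le k\le w(\{d\ge k\})$, so $A_L$ is well defined, and its weight $a$ satisfies $k\le a<k+\tau$. Consequently
$$d(v)>a-\tau\quad(v\in A_L),\qquad\qquad d(v)\le a\quad(v\in B_L).\tag{2}$$
By Lemmas 7 and 11, the starting cut can be computed in $\mathcal O(n+m)$ time.

▶ **Lemma 13.** *The starting cut misplaces at most two vertices of $V_{>\tau}$. For every cut $\pi$ of $V$, the vertices of $L$ misplaced by the starting cut weigh at most $17h(\pi)$ in total.*

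*Proof.* A clique and an independent set share at most one vertex. Thus $|C^\star\cap B_0|\le1$ and $|I^\star\cap A_0|\le1$, which proves the first statement.

Let $t=h(\pi)$. Since $G[V_{\ge\tau}]$ is not split, $F_\pi$ has an edge $uv$ with $w(u),w(v)\ge\tau$. Then both $c_\pi(u)$ and $w(u)$ are at least $\tau$, so $\tau\le t$.

Let $\pi'=(A',B')$ be the restriction of $\pi$ to $L$, and let $H=\{v\in L:c_{\pi'}(v)>t\}$. Observation 6 gives $w(H)\le t$. Define
$$P=(A_L\cap B')\setminus H,\qquad Q=(B_L\cap A')\setminus H,\qquad R=A_L\cap A',$$
and let $p,q,r$ be their weights.

▷ **Claim 13.1.** $p+q\le12t$.

*Proof.* We have $R\cup P\subseteq A_L\subseteq R\cup P\cup H$ and $R\cup Q\subseteq A'\subseteq R\cup Q\cup H$. In particular, $r+p\le a\le r+p+t$.

Let $v\in P$. Its neighbours in $B'$ weigh at most $t$, and its neighbours in $A'$ weigh at most $r+t+w(N(v)\cap Q)$. By (2),
$$r+p-t\le d(v)\le r+2t+w(N(v)\cap Q).$$
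Hence $w(N(v)\cap Q)\ge p-3t$.

Let $u\in Q$. Its neighbours in $A'$ weigh $w(A')-w(u)-c_{\pi'}(u)\ge r+q-2t$. By (2),
$$r+p+t\ge d(u)\ge r+q-2t+w(N(u)\cap P).$$
Hence $w(P\setminus N(u))\ge q-3t$.

Every pair in $P\times Q$ is either an edge or a non-edge, so
$$pq=\sum_{v\in P}w(v)\,w(N(v)\cap Q)+\sum_{u\in Q}w(u)\,w(P\setminus N(u))\ge p(p-3t)+q(q-3t).$$
It follows that $3t(p+q)\ge p^2-pq+q^2\ge(p+q)^2/4$. ◁

Every vertex of $(C^\star\cap B_L)\cup(I^\star\cap A_L)$ belongs to one of the five sets
$$H,\qquad P,\qquad Q,\qquad (C^\star\cap B')\setminus H,\qquad (I^\star\cap A')\setminus H.$$
Each of the last two is a clique of $F_{\pi'}$. If it contains a vertex $v$, it weighs at most $w(v)+c_{\pi'}(v)\le2t$. The total is therefore at most $t+12t+4t=17t$. ◀

### 3.2 Flipping and Deleting

Fix $0<\varepsilon\le1$, and put
$$\delta=\varepsilon/4,\qquad T=\lceil273/\delta^2\rceil.$$

> **Algorithm 1**
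>
> **Input:** An instance $(G,w)$ of SVD, and $\varepsilon$.
> **Output:** A set $Z$ and a cut of $V\setminus Z$.
>
> 1. If $G$ is split, return $\emptyset$ and a split partition.
> 2. Let $\pi_1$ be the starting cut, and set $Z\leftarrow\emptyset$.
> 3. For $i=1,\dots,T$:
>    - Set $t_i\leftarrow h(\pi_i)$. If $t_i=0$, return $(Z,\pi_i)$.
>    - Set $Y\leftarrow\{v:c_{\pi_i}(v)\ge t_i\}$. Sample $y\in Y$ with probability $w(y)/w(Y)$.
>    - Let $X$ be $Y$, $\{y\}$ or $N_{\pi_i}(y)$, each with probability $1/3$.
>    - With probability $1/2$, *flip* $X$ in $\pi_i$ to obtain $\pi_{i+1}$. Otherwise *delete* $X$: set $Z\leftarrow Z\cup X$ and $\pi_{i+1}\leftarrow\pi_i-X$.
> 4. Choose $j\in\{1,\dots,T\}$ with the least $t_j$, and return $(Z,\pi_j-Z)$.

By Lemmas 7 and 11, the algorithm runs in $\mathcal O(T(n+m))$ time. A pair returned in step 1 is $\varepsilon$-safe, so we assume in the analysis that $G$ is not split.

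Call a vertex *special* if it belongs to $V_{>\tau}$, was misplaced in $\pi_1$, and has not yet been flipped or deleted. There are at most two special vertices at the start, and no vertex becomes special later. Let $\mu$ be the total weight of the vertices that are misplaced in the current cut and are not special. Lemma 13 bounds the initial value of $\mu$.

Flipping $X$ makes its misplaced vertices well placed, and its well-placed vertices misplaced. It therefore changes $\mu$ by
$$w(\text{well-placed vertices of }X)-w(\text{misplaced, non-special vertices of }X).\tag{3}$$

▶ **Definition 14.** The move made in iteration $i$ is *good* if at least one of the following holds.

- **(G1)** It deletes a set $X$ with $w(X)\ge t_i$ and $w(X\setminus OPT)\le\delta\,w(X)$.
- **(G2)** It flips a set that contains a special vertex and no well-placed vertex.
- **(G3)** It flips a set and decreases $\mu$ by at least $\delta t_i/4$.

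A deletion cannot increase $\mu$. By (3), neither can a good flip.

▶ **Lemma 15.** *Whatever happened in earlier iterations, if $t_i>0$ then the move in iteration $i$ is good with probability at least $\delta/24$.*

*Proof.* By Definition 5, $w(Y)\ge t_i$. Once $y$ has been sampled, each of the six combinations of a set and an action has probability $1/6$. We distinguish three cases.

(i) *The well-placed vertices of $Y$ weigh at least $\delta w(Y)/4$.* Then $y$ is well placed with probability at least $\delta/4$. Suppose that it is, and let $X=N_{\pi_i}(y)$. This set has weight at least $t_i$ and contains no well-placed vertex. If it contains a special vertex, flipping it satisfies (G2). If $w(X\setminus OPT)\le\delta w(X)$, deleting it satisfies (G1). Otherwise $X\setminus OPT$ consists of misplaced, non-special vertices and weighs more than $\delta t_i$. By (3), flipping $X$ then satisfies (G3).

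(ii) *The special vertices of $Y$ weigh at least $\delta w(Y)/4$.* Then $y$ is special with probability at least $\delta/4$. In that event, flipping $\{y\}$ satisfies (G2).

(iii) *Neither of the above holds.* If $w(Y\setminus OPT)\le\delta w(Y)$, deleting $Y$ satisfies (G1). Otherwise the misplaced, non-special vertices of $Y$ weigh more than $\delta w(Y)/2$, while the well-placed ones weigh less than $\delta w(Y)/4$. By (3), flipping $Y$ satisfies (G3).

In each case the probability of a good move is at least $(\delta/4)\cdot(1/6)$. ◀

▶ **Lemma 16.** *If every move of Algorithm 1 is good, then the returned pair $(Z,\pi)$ is $\varepsilon$-safe.*

*Proof.* Let $t$ be the least of the values $t_i$ computed in the run. By Observation 6, $h(\pi)\le t$.

▷ **Claim 16.1.** $\delta\,w(Z)\ge3t$.

*Proof.* Suppose that $w(Z)<3t/\delta$. Then $t>0$, so the algorithm made all $T$ moves. We count the moves of each type.

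The deleted sets are disjoint and each weighs at least $t$. Thus fewer than $3/\delta$ moves satisfy (G1). Each move satisfying (G2) reduces the number of special vertices, so there are at most two such moves.

To count the remaining moves, take the cut $\pi_j$ chosen in step 4, which has $h(\pi_j)=t$. Extend it to a cut $\widehat\pi$ of $V$ by placing the missing vertices arbitrarily. These vertices lie in $Z$, so Observation 6 gives
$$h(\widehat\pi)\le t+w(Z)<4t/\delta.$$
By Lemma 13, the initial value of $\mu$ is less than $68t/\delta$. It never increases, and each move satisfying (G3) decreases it by at least $\delta t/4$. There are therefore fewer than $272/\delta^2$ such moves.

Since $\delta\le1/4$, the total number of moves is less than
$$\frac3\delta+2+\frac{272}{\delta^2}<\frac{273}{\delta^2}\le T,$$
a contradiction. ◁

Every deleted set satisfies (G1), so $w(Z\cap OPT)\ge(1-\delta)w(Z)$. Lemma 10 and Claim 16.1 now give
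$$\mathrm{vc}(F_\pi)\le w(OPT)-(1-\delta)w(Z)+3t\le w(OPT)-(1-2\delta)w(Z).$$
Finally, $1-2\delta=1-\varepsilon/2\ge1/(1+\varepsilon)$, because $\varepsilon\le1$. ◀

**Proof of Theorem 1.** For a pair $(Z,\pi)$ returned by Algorithm 1, let $X$ be the vertex cover of $F_\pi$ found by $\mathcal A$. By Observation 4, $Z\cup X$ is a feasible solution. If the pair is $\varepsilon$-safe, then $\rho\ge1+\varepsilon$ gives
$$w(Z\cup X)\le w(Z)+\rho\,\mathrm{vc}(F_\pi)\le\rho\left(\frac{w(Z)}{1+\varepsilon}+\mathrm{vc}(F_\pi)\right)\le\rho\,w(OPT).$$
So it suffices to generate a list that contains an $\varepsilon$-safe pair, and to return the lightest of the resulting solutions.

By Lemmas 15 and 16, one run of Algorithm 1 returns an $\varepsilon$-safe pair with probability at least $(\delta/24)^T$. For part 1, make
$$f(\varepsilon)=\lceil(24/\delta)^T\rceil=2^{\mathcal O(\varepsilon^{-2}\log(2/\varepsilon))}$$
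independent runs. At least one succeeds with probability at least $1-1/e>1/2$. The factor $T$ in the running time is absorbed by enlarging $f$.

For part 2, try every sequence of choices. Each iteration offers at most $6n$ choices, so there are at most $(6n)^T=n^{\mathcal O(1/\varepsilon^2)}$ sequences for $n\ge2$. One of them yields an $\varepsilon$-safe pair, since the success probability is positive. ◀

### 3.3 Approximation Factors

Two standard adaptations of Theorem 8 remain. First, $F_\pi$ may have many more edges than $G$, so we must run the algorithm of [2] without constructing it.

▶ **Lemma 17.** *Given a cut $\pi=(A,B)$, a 2-approximate vertex cover of $F_\pi$ can be computed in $\mathcal O(n+m)$ time.*

*Proof.* Give each vertex a residual weight, initially $w(v)$. To *reduce* an edge of $F_\pi$, subtract the smaller of the residual weights of its ends from both ends. Let $\Delta$ be the sum of these amounts, counted once per reduction. Every vertex cover contains an end of each reduced edge, so $\Delta\le\mathrm{vc}(F_\pi)$. The vertices of residual weight zero have original weight at most $2\Delta$ in total. It suffices to reduce edges until these vertices cover $F_\pi$.

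On $G[B]$, reduce each edge once. On $A$, process the vertices in turn, and keep a linked list of the processed vertices of positive residual weight. This list will always be a clique of $G$.

To process $v$, mark its neighbours in $G$ and scan the list while $v$ has positive residual weight. Skip marked vertices. For an unmarked vertex $u$, reduce $uv$, and remove $u$ from the list if its residual weight becomes zero. If $v$ still has positive residual weight at the end of the scan, it is adjacent to the entire remaining list, and we append it.

Each step of a scan skips a neighbour of $v$, removes a vertex permanently, or ends the scan. The total time is thus $\mathcal O(n+m)$. The final list is a clique, so the other vertices of $A$ cover $\overline{G[A]}$. ◀

Second, we extend part 3 of Theorem 8 to weighted graphs by rounding and duplication.

▶ **Lemma 18.** *Weighted Vertex Cover on graphs with at most $n$ vertices has a randomized polynomial-time $(2-\Omega(1/\sqrt{\log n}))$-approximation, with success probability at least $1/2$.*

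*Proof.* We may assume that $n$ is large and that the input graph $F$ has an edge. Let $M$ be the weight of a 2-approximate cover, so that $\mathrm{vc}(F)\le M\le2\,\mathrm{vc}(F)$. Put $q=M/n^2$. Replace each vertex $v$ by an independent set of $\lceil\min\{w(v),4M\}/q\rceil$ copies, and join all copies of adjacent vertices. The new graph has at most $4n^3$ vertices and has a vertex cover of size at most $\mathrm{vc}(F)/q+n$.

Apply part 3 of Theorem 8 to this graph. Its factor is $\rho'=2-\Omega(1/\sqrt{\log n})$. Let $X$ consist of the vertices of $F$ all of whose copies were selected. Then $X$ covers $F$. When the algorithm succeeds,
$$\sum_{v\in X}\min\{w(v),4M\}\le\rho'\bigl(\mathrm{vc}(F)+qn\bigr)\le\rho'(1+2/n)\,\mathrm{vc}(F)<4M.$$
Hence no weight in $X$ was truncated, and the left side equals $w(X)$. Finally, $\rho'(1+2/n)=2-\Omega(1/\sqrt{\log n})$. ◀

**Proof of Theorem 2.** Part 1 follows from part 1 of Theorem 1 with $\varepsilon=1$ and $\rho=2$, using Lemma 17 as $\mathcal A$.

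For the other parts, solve instances of bounded size exactly. On larger instances the stated factors are at least $3/2$, so we may take $\varepsilon=1/2$.

For part 2, use part 1 of Theorem 1 with Lemma 18. Run each call three times and keep the lightest cover, replacing any invalid output by the whole vertex set. The list contains an $\varepsilon$-safe pair with probability at least $1-1/e$, and the call for the first such pair succeeds with probability at least $7/8$. The product exceeds $1/2$.

Part 3 follows from part 2 of Theorem 1 and part 2 of Theorem 8. ◀

We end with the converse of Theorem 1. It is a two-vertex variant of the reduction in [17].

▷ **Observation 19.** A $\rho$-approximation for SVD on $(n+2)$-vertex graphs gives a $\rho$-approximation for Weighted Vertex Cover on $n$-vertex graphs, with one call and linear extra time.

*Proof.* Add to the input graph $F$ an isolated edge whose two ends each have weight $w(V(F))+1$. A subset of $V(F)$ is a feasible SVD solution exactly when it covers $F$. Indeed, an uncovered edge induces a $2K_2$ together with the new edge, whereas deleting a cover leaves one edge and an independent set. A solution that contains a new vertex can be replaced by the lighter solution $V(F)$. So the optima agree, and every SVD solution yields a vertex cover of no greater weight. ◀

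## 4 Conclusion

For factors bounded away from 1, any improvement in the polynomial-time approximation of Weighted Vertex Cover carries over to SVD, and conversely. The remaining questions concern running time. Is there a deterministic linear-time 2-approximation for SVD? Can the number of calls in Theorem 1 be made polynomial in $1/\varepsilon$, while the extra time stays linear in $n+m$? For $\varepsilon=1$ our analysis uses $T=4368$ moves and $96^T$ runs, so a practical linear-time 2-approximation would also be of interest.
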